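# Concentration, Information and Central Limit Theorems for Conditional Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sinn and Chen (2013) derived an unconditional Central Limit Theorem for Conditional Markov Chains from the hypothesis that the conditional means are asymptotically normal, and asked when this hypothesis holds. This paper shows that, for observations satisfying a concentration inequality, the answer is governed by the mutual information $I_n$ between two adjacent blocks of $n$ observations. If $I_n$ is bounded, the Central Limit Theorem holds whatever the tails of the feature functions. If $I_n=o(\log n)$, it holds outside a set of sample sizes of logarithmic density zero. Both thresholds are sharp. In particular, for every $\epsilon>0$ there is a stationary sequence of three-wise independent signs with $I_n\le\epsilon(1+\log n)$ whose entropy tensorizes with constant $1+\epsilon$, and whose normalized sums converge to a non-normal law. Thus concentration of measure does not imply the Central Limit Theorem, even with constants arbitrarily close to those of independent variables.

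## 1 INTRODUCTION

A Conditional Markov Chain is a linear-chain Conditional Random Field (Lafferty et al., 2001). It specifies the law of latent states given the observations, and leaves the law of the observations open. The asymptotic theory of such models was begun by Xiang and Neville (2011) and Sinn and Poupart (2011).

Sinn and Chen (2013) proved a Central Limit Theorem conditional on the observations. Their analysis rests on exponential moments of the feature functions and on a Hoeffding-type inequality for the observations. To remove the conditioning, they had to assume that the conditional means are asymptotically normal, and they posed the problem of deriving this from properties of the observations.

Behind that problem lies a question about stationary sequences in general: when does concentration of measure at the scale $\sqrt n$ force Gaussian fluctuations? The two properties are usually deduced from a common source, such as a mixing rate or a finitary coding. For the latter, see Chazottes et al. (2026) on concentration and Briceño et al. (2026) on normality. Under strong mixing, uniform integrability of the squared normalized sums yields normality (Denker, 1986). On the negative side there are the counterexamples of Herrndorf (1983), Janson (1988) and Bradley and Pruss (2009), and non-normal limits in Wiener chaos (Bai and Taqqu, 2014). To our knowledge, no stationary counterexample has been shown to satisfy even McDiarmid's inequality.

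This paper answers the question in terms of the mutual information $I_n$ between adjacent blocks of length $n$, a form of the predictive information of Bialek et al. (2001). Under a concentration assumption, a non-normal limit requires $I_n\ge c\log n$ for some $c>0$ and all large $n$. Conversely, non-normal limits occur with $I_n\le\epsilon(1+\log n)$, for sequences that concentrate almost exactly like independent ones. These statements appear to be new even without latent states. For Conditional Markov Chains they show that the hypothesis on the conditional means does not follow from the other assumptions of Sinn and Chen. The positive results need no condition on the tails of the features.

Section 2 fixes the model. Section 3 contains the Central Limit Theorems. Section 4 constructs the examples that prove their sharpness, and Section 5 concludes.

## 2 CONDITIONAL MARKOV CHAINS

**Preliminaries.** The observations $\boldsymbol X=(X_t)_{t\in\mathbb Z}$ are stationary and ergodic, with values in a standard Borel space $\mathcal X$. The latent states $\boldsymbol Y=(Y_t)_{t\in\mathbb Z}$ take values in a finite set $\mathcal Y$. Write $X_s^t=(X_s,\dots,X_t)$, and let $\tau$ be the shift. For a stationary real sequence $Z$, put

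$$S_n(Z)=\sum_{t=1}^n(Z_t-\mathbb EZ_t),\qquad \|Z\|_*=\sup_n n^{-1/2}\|S_n(Z)\|_2 .$$

We call $Z$ *asymptotically normal along* an infinite set $N\subset\mathbb N$ if $\|Z\|_*<\infty$ and, for every $u\in\mathbb R$,

$$\mathbb E\,e^{iuS_n(Z)/\sqrt n}-e^{-u^2\operatorname{Var}(S_n(Z))/(2n)}\to0\qquad(n\to\infty,\ n\in N).\tag{1}$$

If $\operatorname{Var}(S_n(Z))/n$ converges, this is the usual Central Limit Theorem. Point masses count as normal laws. Property (1) is preserved under limits in the seminorm $\|\cdot\|_*$, because both of its terms are Lipschitz in that seminorm, uniformly in $n$.

**Definition.** Let $\boldsymbol f:\mathcal X\times\mathcal Y\times\mathcal Y\to\mathbb R^d$ be measurable, let $\boldsymbol\lambda\in\mathbb R^d$, and set $M(x,i,j)=\exp(\boldsymbol\lambda^T\boldsymbol f(x,i,j))$. No integrability of $\boldsymbol f$ is assumed. The finite chain on $[a,b]$ is

$$P_{a,b}(y_a,\dots,y_b)\ \propto\ \prod_{t=a+1}^bM(X_t,y_{t-1},y_t).$$

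The law of $\boldsymbol Y$ given $\boldsymbol X$ is its limit as $a\to-\infty$ and $b\to\infty$.

**Properties.** Define

$$\phi(x)=\min_{i,j,k,l}\frac{M(x,i,k)M(x,j,l)}{M(x,j,k)M(x,i,l)}\in(0,1],\qquad \Gamma_s^t=\prod_{r=s}^t(1-\phi(X_r)).$$

The following forgetting estimates are standard; compare Proposition 1 and Lemma 1 of Sinn and Chen (2013). Total variation distance is the supremum over events.

**Proposition 1.** *The limit exists almost surely, and $(\boldsymbol X,\boldsymbol Y)$ is stationary and ergodic. Moreover:*

*(i) Given $\boldsymbol X$, the sequence $\boldsymbol Y$ is a Markov chain. For $s\le t$, the laws of $Y_t$ given $(\boldsymbol X,Y_s)$ and given $\boldsymbol X$ are within $\Gamma_{s+1}^t$ in total variation.*

*(ii) For $a\le s\le t\le b$, the law of $Y_s^t$ given $\boldsymbol X$ is within $\Gamma_{a+1}^s+\Gamma_{t+1}^b$ of its law under $P_{a,b}$.*

*Proof.* Restricting a longer finite chain to $[a,b]$ multiplies $P_{a,b}$ by positive weights depending on $y_a$ and on $y_b$. The forward and backward transition matrices of such a chain are diagonal rescalings of $M(X_t)$ and of its transpose. Each therefore satisfies $p_{ik}p_{jl}\ge\phi(X_t)p_{jk}p_{il}$. Summing over $l$ gives $p_{ik}\ge\phi(X_t)p_{jk}$, so the matrix contracts total variation by the factor $1-\phi(X_t)$.

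The left weight does not affect the forward transitions, and the right weight does not affect the backward ones. Removing the weights in turn gives (ii) for all longer finite chains. By ergodicity, $\Gamma_{a+1}^s$ and $\Gamma_{t+1}^b$ tend to zero almost surely. Hence the limit exists, commutes with the shift, and satisfies (i) and (ii).

For bounded cylinder functions $U,V$ of $(\boldsymbol X,\boldsymbol Y)$,

$$\operatorname{Cov}(U,V\circ\tau^k)=\mathbb E\operatorname{Cov}(U,V\circ\tau^k\mid\boldsymbol X)+\operatorname{Cov}\big(\mathbb E[U|\boldsymbol X],\mathbb E[V|\boldsymbol X]\circ\tau^k\big).$$

The first term tends to zero by (i), and the second does so in Cesàro mean. This proves ergodicity. □

## 3 CENTRAL LIMIT THEOREMS

For measurable $g:\mathcal X\times\mathcal Y\to\mathbb R$, write

$$g_t=g(X_t,Y_t),\qquad \mu_t=\mathbb E[g_t\mid\boldsymbol X],\qquad G_t=\max_y|g(X_t,y)|.$$

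We call $g$ *admissible* if $G_0\in L^q$ for some $q\in(2,\infty]$.

### 3.1 Concentration Inequalities

**Assumptions.** The positive results use a moment inequality for blocks.

**(C)** For each $p\ge2$ there is $C_p<\infty$ such that, for all $\ell,J\ge1$ and all bounded measurable $h:\mathcal X^\ell\to\mathbb R$, the variables $h_j=h(X_{(j-1)\ell+1}^{j\ell})$ satisfy

$$\Big\|\sum_{j=1}^J(h_j-\mathbb Eh_j)\Big\|_p\le C_p\sqrt J\,\|h_1\|_p .$$

By truncation, (C) extends to $h_1\in L^p$. It holds, for instance, if the maximal correlation coefficients satisfy $\sum_k\rho(2^k)<\infty$ (Shao, 1995). This includes the Gaussian autoregression in the experiments of Sinn and Chen.

Suppose $Z_t$ is a fixed function of $\ell$ consecutive observations. Splitting its sum into residue classes modulo $\ell$ and using the Cauchy–Schwarz inequality gives

$$\|S_n(Z)\|_p\le C_p\sqrt{\ell n}\,\|Z_0\|_p .\tag{2}$$

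The counterexamples will satisfy a stronger property, the block form of approximate tensorization of entropy (see Caputo et al., 2015). Write $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$, and similarly for conditional laws.

**(T$_c$)** For every $n$, every partition $A_1,\dots,A_J$ of $\{1,\dots,n\}$, and every positive bounded $f=f(X_1^n)$,

$$\operatorname{Ent}f\le c\sum_{j=1}^J\mathbb E\operatorname{Ent}\big(f\mid X_t,\ t\in\{1,\dots,n\}\setminus A_j\big).$$

**Lemma 1.** *Property (T$_1$) holds exactly for independent sequences. For any finite $c$, property (T$_c$) implies (C). It also implies McDiarmid's inequality: if changing coordinate $t$ changes $F=F(X_1^n)$ by at most $d_t$, then*

$$\mathbb P(|F-\mathbb EF|\ge r)\le2\exp\Big(-\frac{2r^2}{c\sum_td_t^2}\Big).\tag{3}$$

*Proof.* Product measures satisfy (T$_1$) (Boucheron et al., 2013, Chapter 4). Conversely, apply (T$_1$) to a function $f$ of $X_n$ alone. This gives $\operatorname{Ent}\mathbb E[f|X_1^{n-1}]=0$, hence independence.

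Hoeffding's lemma in entropy form bounds the conditional entropy of $e^{sF}$ in coordinate $t$ by $s^2d_t^2/8$ times its conditional mean. Thus $\operatorname{Ent}e^{sF}\le\frac c8s^2\sum_td_t^2\,\mathbb Ee^{sF}$, and Herbst's argument gives (3) (Boucheron et al., 2013, Section 6.1).

Taking $f=1+\delta F$ and letting $\delta\to0$ yields

$$\operatorname{Var}F\le c\sum_j\mathbb E(F-F_j)^2$$

whenever $F_j$ does not depend on block $A_j$. Let $h$ be centered and $F=\sum_jh_j$. The choice $F_j=F-h_j$ proves (C) for $p=2$. For $p>2$, apply the same inequality to $|F|^{p/2}$ and $|F-h_j|^{p/2}$. The mean value theorem and Hölder's inequality give

$$\|F\|_p^p\le\|F\|_{p/2}^p+c(p/2)^2J\|h_1\|_p^2\big(\|F\|_p+\|h_1\|_p\big)^{p-2}.$$

Suppose (C) is known for the exponent $\max(2,p/2)$. Then $x=\|F\|_p/(\sqrt J\|h_1\|_p)$ satisfies $x^p\le C'+C'(x+1)^{p-2}$, with $C'$ depending only on $c$ and $p$. So $x$ is bounded, and induction completes the proof. □

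### 3.2 Reduction to Block Statistics

A *block statistic* is a sequence $Z_t=H(\pi(X_{t+a}),\dots,\pi(X_{t+b}))$, where $a\le b$ are fixed, $\pi$ is a measurable map from $\mathcal X$ to a finite set, and $H$ is real-valued. Translating the window $[a,b]$ does not change the law of $Z$.

**Theorem 1.** *Suppose (C) holds, and let $N\subset\mathbb N$ be infinite.*

*(i) For every Conditional Markov Chain and admissible $g$, there is $\sigma^2\in[0,\infty)$ such that, for every $u$,*

$$\mathbb E\Big[\exp\Big(\frac{iu}{\sqrt n}\sum_{t=1}^n(g_t-\mu_t)\Big)\,\Big|\,\boldsymbol X\Big]\to e^{-\sigma^2u^2/2}\quad\text{almost surely}.\tag{4}$$

*The sequence $(g_t)$ is asymptotically normal along $N$ if and only if $(\mu_t)$ is.*

*(ii) The conditional means are asymptotically normal along $N$ for all Conditional Markov Chains and all admissible $g$ if and only if every block statistic is.*

**Proofs.** We first show that (C) controls the loss of memory for arbitrary features.

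**Lemma 2.** *Under (C), $\mathbb E\Gamma_1^k=O(k^{-r})$ for every $r$. For admissible $g$, we have $\|\mu\|_*<\infty$, and $\mu$ is a $\|\cdot\|_*$-limit of block statistics.*

*Proof.* Let $\bar\phi=\mathbb E\phi(X_0)>0$. Since $\Gamma_1^k\le\exp(-\sum_{t=1}^k\phi(X_t))$, inequality (2) gives, for every $p$,

$$\mathbb E\Gamma_1^k\le e^{-k\bar\phi/2}+\mathbb P\Big(\sum_{t=1}^k\phi(X_t)<k\bar\phi/2\Big)=O(k^{-p/2}).$$

Let $\mu_t^{(\ell)}$ be the mean of $g_t$ under $P_{t-\ell,t+\ell}$. It depends on $2\ell$ consecutive observations. By Proposition 1(ii),

$$|\mu_0-\mu_0^{(\ell)}|\le2G_0(\Gamma_{-\ell+1}^0+\Gamma_1^\ell).$$

Since $0\le\Gamma\le1$, Hölder's inequality shows that $\|\mu_0-\mu_0^{(\ell)}\|_2$ decays faster than any power of $\ell$. By (2),

$$\|\mu-\mu^{(\ell)}\|_*\le C_2\sum_{k\ge\ell}\sqrt{2k+2}\,\|\mu_0^{(k+1)}-\mu_0^{(k)}\|_2\to0 .$$

Finally, approximate $\mu_0^{(\ell)}$ in $L^2$ by linear combinations of indicators of measurable rectangles. These define block statistics, and (2) turns the approximation into one in $\|\cdot\|_*$. □

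*Proof of Theorem 1.* (i) Put $\bar g_t=g_t-\mu_t$ and $\mathcal F_t=\sigma(\boldsymbol X,Y_s:s\le t)$. Proposition 1(i) gives $|\mathbb E[\bar g_k|\mathcal F_0]|\le2G_k\Gamma_1^k$. By Lemma 2, the series $R_t=\sum_{k\ge1}\mathbb E[\bar g_{t+k}|\mathcal F_t]$ converges in $L^2$. As in Gordin (1969),

$$D_t=\bar g_t+R_t-R_{t-1}$$

is a stationary, ergodic, square-integrable martingale difference sequence.

For such a sequence, the law of $n^{-1/2}\sum_{t=1}^nD_t$ given $\mathcal F_0$ converges almost surely to $\mathcal N(0,\mathbb ED_0^2)$ (Derriennic and Lin, 2001). Also, $\mathbb E[R_n^2|\boldsymbol X]/n\to0$ almost surely by the ergodic theorem. This proves (4) with $\sigma^2=\mathbb ED_0^2$. It follows that

$$\mathbb Ee^{iuS_n(g)/\sqrt n}=e^{-\sigma^2u^2/2}\,\mathbb Ee^{iuS_n(\mu)/\sqrt n}+o(1).$$

Since $\operatorname{Var}S_n(g)=\operatorname{Var}S_n(\mu)+n\sigma^2+o(n)$, the equivalence follows.

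(ii) Sufficiency follows from Lemma 2. For necessity, we realize each block statistic as a conditional mean. Let $\pi$ have range $\mathcal Q$, and let $K$ be an invertible stochastic matrix on $\mathcal Q$ with positive entries. Take $\mathcal Y=\mathcal Q^\ell$ and

$$M(x,i,j)=K(\pi(x),j_1)\prod_{r=2}^\ell K(i_{r-1},j_r),$$

which corresponds to the single feature $\log M$ with weight one. The matrices $M(X_t)$ are stochastic, so they are the transition matrices of the chain. Given $\boldsymbol X$, the coordinates of $Y_t$ are independent, and coordinate $r$ has law $K^r(\pi(X_{t-r+1}),\cdot)$. For $g=(K^{-1}\otimes\dots\otimes K^{-\ell})H$ we obtain $\mu_t=H(\pi(X_t),\dots,\pi(X_{t-\ell+1}))$. □

### 3.3 The Information Criterion

**Main result.** Let

$$I_n=I(X_{-n+1}^0;X_1^n)\in[0,\infty]$$

be the mutual information between adjacent blocks. It is nondecreasing in $n$.

Let $\alpha(n)$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $A\in\sigma(X_t:t\le0)$ and $A'\in\sigma(X_t:t\ge n)$. Strong mixing means that $\alpha(n)\to0$. A set $N$ has *logarithmic density one* if $\sum_{n\in N,\,n\le L}1/n\sim\log L$.

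**Theorem 2.** *Suppose (C) holds. In each case below there is a set $N$, depending only on the law of $\boldsymbol X$, along which $(\mu_t)$ and $(g_t)$ are asymptotically normal for every Conditional Markov Chain and every admissible $g$.*

*(i) If $I_n$ is finite and $I_{2n}-I_n\to0$, or if $\boldsymbol X$ is strongly mixing, then $N=\mathbb N$.*

*(ii) If $I_n=o(\log n)$, then $N$ has logarithmic density one.*

*(iii) If $\liminf I_n/\log n=0$, then $N$ is infinite.*

*In particular, if $S_n(\mu)/\sqrt n$ or $S_n(g)/\sqrt n$ converges to a non-normal law, then $\liminf I_n/\log n>0$.*

For block statistics, the strongly mixing case is classical (Denker, 1986). The case of bounded $I_n$ is close to it, since a mixing process with bounded $I_n$ is strongly mixing (Bradley, 1980). The new range is that of unbounded $I_n$.

**Proofs.** The argument has two steps. Where $I_n$ is nearly constant, the past influences the future only through a short window. Concentration then shows that a short window carries almost no information about a long sum. The next lemma is the second step.

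**Lemma 3.** *Suppose (C) holds. Let $Z$ be a block statistic, let $b,J\ge1$ and $n\ge J^2$, and put $\ell=\lceil n/J^2\rceil$ and $F=\exp(iuS_b(Z)/\sqrt n)$. Then*

$$\big\|\mathbb E[F\mid X_{-\ell+1}^0]-\mathbb EF\big\|_2\le\frac{C_2+3|u|\,\|Z\|_*}{\sqrt J}.$$

*Proof.* Let $h=\mathbb E[F|X_{-\ell+1}^0]-\mathbb EF$. The identity $S_b\circ\tau^k-S_b=S_k\circ\tau^b-S_k$ gives, for $0\le j<J$,

$$\|F\circ\tau^{j\ell}-F\|_2\le2|u|\,\|Z\|_*\sqrt{j\ell/n}\le3|u|\,\|Z\|_*/\sqrt J .$$

By stationarity, $\|h\|_2^2=\mathbb E[\bar hF]=\mathbb E[(\bar h\circ\tau^{j\ell})(F\circ\tau^{j\ell})]$, where the bar denotes complex conjugation. Replace $F\circ\tau^{j\ell}$ by $F$ and average over $j$. Since $|F|=1$,

$$\|h\|_2^2\le\Big\|\frac1J\sum_{j=0}^{J-1}h\circ\tau^{j\ell}\Big\|_2+\frac{3|u|\,\|Z\|_*}{\sqrt J}\|h\|_2 .$$

By (C), applied to real and imaginary parts, the first term is at most $C_2\|h\|_2/\sqrt J$. □

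*Proof of Theorem 2.* By Theorem 1, it suffices to treat a block statistic $Z$ for which $Z_t$ depends on $X_t^{t+r}$. Suppose first that

$$I_n-I_{\lceil n/k\rceil}\to0\quad\text{along }N,\text{ for every }k\ge1.\tag{5}$$

Fix $K\ge2$, put $b=\lfloor n/K\rfloor$, and let $F=\exp(iuS_b(Z)/\sqrt n)$. For large $n$, this is a function of $X_1^n$. With $\ell=\lceil n/J^2\rceil$, the chain rule gives

$$I(X_1^n;X_{-n+1}^{-\ell}\mid X_{-\ell+1}^0)=I_n-I(X_1^n;X_{-\ell+1}^0)\le I_n-I_\ell .$$

Pinsker's inequality and Lemma 3 now yield

$$\mathbb E\big|\mathbb E[F\mid X_{-n+1}^0]-\mathbb EF\big|\le\sqrt{2(I_n-I_\ell)}+\frac{C_2+3|u|\,\|Z\|_*}{\sqrt J}.$$

Let $n\to\infty$ in $N$, and then $J\to\infty$. We obtain

$$\sup_U\big|\mathbb E[UF]-\mathbb EU\,\mathbb EF\big|\to0,\tag{6}$$

where $U$ ranges over complex functions of $X_{-n+1}^0$ with $|U|\le1$.

If instead $\boldsymbol X$ is strongly mixing, (6) holds along $\mathbb N$. Indeed, deleting the first $k$ summands from $S_b(Z)$ bounds its left side by $16\alpha(k)+O(k/\sqrt n)$.

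Split $S_n(Z)$ into $K$ consecutive sums of length $b$ and a remainder of fewer than $K$ terms. At each cut, delete the preceding $r$ summands, at a cost of $O(n^{-1/2})$, and apply (6) with stationarity. This gives

$$\mathbb Ee^{iuS_n(Z)/\sqrt n}-\big(\mathbb Ee^{iuS_b(Z)/\sqrt n}\big)^K\to0\quad\text{along }N.$$

Let $\zeta$ be a limit in law of $S_n(Z)/\sqrt n$ along a subsequence of $N$. By (2) with $p=4$, the variances converge to $\mathbb E\zeta^2$, and $\mathbb E(S_b(Z)/\sqrt n)^4\le C/K^2$. Passing to a further subsequence, we see that $\zeta$ is distributed as a sum of $K$ independent, identically distributed, centered variables with fourth moments at most $C/K^2$. This holds for every $K$, so $\zeta$ is normal by Lyapunov's theorem. Tightness now gives (1).

It remains to find a set $N$ satisfying (5). If $I_{2n}-I_n\to0$, monotonicity gives (5) with $N=\mathbb N$. In cases (ii) and (iii), all $I_n$ are finite. Grouping terms shows that $\sum_{n\le L}I_{\lceil n/k\rceil}/n\ge\sum_{j\le L/k}I_j/j$. Hence

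$$\sum_{n\le L}\frac{I_n-I_{\lceil n/k\rceil}}n\le\sum_{L/k<n\le L}\frac{I_n}n\le kI_L .$$

Put $\Delta_n=\sum_{k\ge1}2^{-k}\min(1,I_n-I_{\lceil n/k\rceil})$. Then $(\log L)^{-1}\sum_{n\le L}\Delta_n/n\to0$ along every sequence $L\to\infty$ on which $I_L/\log L\to0$. In case (ii), it follows that $\Delta_n\to0$ along a set of logarithmic density one. In case (iii), it follows that $\Delta_n\to0$ along an infinite set. Either set satisfies (5). □

### 3.4 Observations with a Mixing Rate

A mixing rate can replace (C). No faster rate is needed than the classical one for functions of the observations alone.

**Theorem 3.** *Suppose $G_0\in L^q$ with $2<q\le\infty$, and*

$$\sum_nn^{2/(q-2)}\alpha(n)<\infty.\tag{7}$$

*Then, for every Conditional Markov Chain, $(g_t)$ and $(\mu_t)$ have absolutely summable covariances and are asymptotically normal along $\mathbb N$.*

For directed chains, the transfer of strong mixing from observations to states was studied by Truquet (2023). Here the chain also depends on future observations, and we need the transfer without any loss in (7).

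*Proof.* A stationary real sequence in $L^q$ whose mixing coefficients satisfy (7) has absolutely summable covariances and satisfies the Central Limit Theorem (Doukhan et al., 1994). We verify (7) for the coefficients $\alpha^*$ of $(\boldsymbol X,\boldsymbol Y)$.

Let $p_n=\mathbb E\Gamma_1^n$, which tends to zero. Take cylinder events $A,A'$ of the joint process, determined by the times $t\le0$ and $t\ge3n$ respectively. By Proposition 1(i), their covariance given $\boldsymbol X$ is at most $\Gamma_1^{3n}$ in absolute value.

By Proposition 1(ii), $\mathbb P(A|\boldsymbol X)$ is within $\Gamma_1^n$ of a $[0,1]$-valued function of $(X_t)_{t\le n}$. Likewise, $\mathbb P(A'|\boldsymbol X)$ is within $\Gamma_{2n+1}^{3n}$ of such a function of $(X_t)_{t>2n}$. Two functions of this kind have covariance at most $\alpha(n)$ in absolute value. Using also $\Gamma_1^{3n}\le\Gamma_1^n\Gamma_{2n+1}^{3n}$, we get

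$$\alpha^*(3n)\le\alpha(n)+3p_n,\qquad p_{3n}\le p_n^2+\alpha(n).$$

Let $s=1+2/(q-2)$ and $v_k=3^{ks}p_{3^k}$. For large $k$, the second inequality gives $v_{k+1}\le v_k/2+3^{(k+1)s}\alpha(3^k)$. Thus $\sum_kv_k<\infty$, and the first inequality gives (7) for $\alpha^*$. This settles $(g_t)$.

Now take $R$ conditionally independent copies of $\boldsymbol Y$. Together they form a Conditional Markov Chain on $\mathcal Y^R$, so the average $g_t^{(R)}$ of the corresponding copies of $g_t$ satisfies both conclusions. The law of total covariance gives

$$\|g^{(R)}-\mu\|_*\le\frac{\|g\|_*}{\sqrt R},\qquad \operatorname{Cov}(\mu_0,\mu_k)=2\operatorname{Cov}(g_0^{(2)},g_k^{(2)})-\operatorname{Cov}(g_0,g_k).$$

Both conclusions therefore pass to $(\mu_t)$. □

## 4 A NON-CENTRAL LIMIT THEOREM

**Main result.** The next theorem shows that the growth conditions in Theorem 2 cannot be relaxed, even under almost exact tensorization.

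**Theorem 4.** *Let $0<\epsilon\le1$. There is a stationary sequence $\boldsymbol X$ with values in $\{-1,1\}$, obtained as a shift-equivariant function of an i.i.d. sequence, with the following properties.*

*(i) It satisfies (T$_{1+\epsilon}$).*

*(ii) $I_n\le\epsilon(1+\log n)$ for every $n$.*

*(iii) Any three of the $X_t$ are independent fair signs. For all functions $U,V$ of finitely many observations, $\operatorname{Cov}(U,V\circ\tau^k)=O(k^{-2})$.*

*(iv) The sums $n^{-1/2}\sum_{t=1}^nX_t$ converge in law to the sum of a normal variable and an independent, bounded, nonconstant variable. This limit is not normal.*

*Moreover, for every sequence $1\le\gamma_n\to\infty$, there is a shift-equivariant function of an i.i.d. sequence, again with values in $\{-1,1\}$, which satisfies (i), has $I_n\le\gamma_n$, and satisfies (iv) along a subsequence.*

**Corollary 1.** *Let $\boldsymbol X$ satisfy (i)–(iv). Take $\mathcal Y=\{0,1\}$, the features $x\mathbf 1(j=1)$ and $\mathbf 1(i=j)$, the weights $\boldsymbol\lambda=(0,1)^T$, and $g(x,y)=x\mathbf 1(y=1)$. Then $S_n(\mu)/\sqrt n$ and $S_n(g)/\sqrt n$ both converge to non-normal laws.*

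Indeed, $\mu_t=X_t/2$. By (4), passing from $\mu$ to $g$ only adds an independent normal variable to the limit.

These are the null model and the test statistic in the experiments of Sinn and Chen (2013). Their assumptions (A1)–(A4) hold because $\boldsymbol X$ is ergodic and the features and $g$ are bounded. Their concentration assumption (A5) follows from (3), when read with the usual prefactor 2, which even fair coin tosses require.

### 4.1 Construction

The signs will be conditionally independent, with small biases given by the increments of a self-similar process. Building self-similar processes from randomly weighted wavelets is a known device; see Chi (2001), who uses Poisson points. We use bounded Lipschitz functions of a Gaussian field as weights.

On the half-plane of points $z=(s,a)$ with $a>0$, let $\nu(dz)=a^{-2}\,ds\,da$. Let $W$ be Gaussian white noise with control measure $\nu$. Define

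$$Q_z=[s,s+2a]\times[a,2a],\qquad \xi(z)=\sin W(Q_z),\qquad \psi_z=a^{-1/2}\big(\mathbf 1_{[s,s+a)}-\mathbf 1_{[s+a,s+2a)}\big).$$

Each box has $\nu(Q_z)=1$. The field $\xi$ is continuous in $L^2$, so we may take a jointly measurable version. Put

$$B(t)=\int\xi(z)\Big(\int_0^t\psi_z\Big)\,\nu(dz).$$

The primitive of $\psi_z$ is a nonnegative tent of area $a^{3/2}$, and $\|\psi_z\|_1=2\sqrt a$. Therefore

$$\int_{\mathbb R}\Big|\int_{t'}^t\psi_{(s,a)}\Big|\,ds\le2\sqrt a\,\min(a,|t-t'|).\tag{8}$$

Integrating against $a^{-2}da$ shows that $B$ is well defined and that

$$|B(t)-B(t')|\le8\sqrt{|t-t'|}.\tag{9}$$

Set $\eta=\sqrt\epsilon/16$ and $w_t(z)=\int_{t-1}^t\psi_z$. The biases are

$$\beta_t=\eta\big(B(t)-B(t-1)\big)=\eta\int\xi\,w_t\,d\nu,\qquad|\beta_t|\le8\eta\le\tfrac12 .$$

Given $W$, let the $X_t$ be independent signs with means $\beta_t$, generated from independent uniform variables. These uniforms, together with the restrictions of $W$ to the strips $(t-1,t]\times(0,\infty)$, form an i.i.d. sequence. Both $\beta$ and $\boldsymbol X$ are shift-equivariant functions of it, so both are ergodic.

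### 4.2 Proofs

We need two lemmas about the biases.

**Lemma 4.** *The variable $B(1)$ is centered, bounded and nonconstant, and $B(n)/\sqrt n$ has the law of $B(1)$. The $\beta_t$ are uncorrelated, and the sequences $\beta$ and $-\beta$ have the same law.*

*Proof.* For $c>0$, the map $(s,a)\mapsto(cs+d,ca)$ preserves $\nu$ and carries each box $Q_z$ to the box of the image point. A change of variables shows that $B(d+ct)-B(d)$ and $\sqrt c\,B(t)$ have the same law as processes in $t$. In particular,

$$\mathbb E(B(t)-B(t'))^2=|t-t'|\,\mathbb EB(1)^2 ,$$

so increments over disjoint intervals are uncorrelated. Replacing $W$ by $-W$ gives the symmetry, and (9) gives boundedness.

To see that $B(1)$ is not zero, let $z_0=(7/8,1/8)$. Gaussian integration by parts gives

$$\mathbb E[B(1)W(Q_{z_0})]=e^{-1/2}\int w_1(z)\,\nu(Q_z\cap Q_{z_0})\,\nu(dz).$$

If $Q_z$ meets $Q_{z_0}$, then $a\le1/4$ and $s\ge3/8$, so $w_1(z)\ge0$. The integrand is strictly positive near $z_0$. Hence the expectation is positive. □

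**Lemma 5.** *For every $n$ and every smooth positive $\Phi$ on $[-\frac12,\frac12]^n$,*

$$\operatorname{Ent}\Phi(\beta_1^n)\le4\eta^2\,\mathbb E\frac{|\nabla\Phi(\beta_1^n)|^2}{\Phi(\beta_1^n)} .$$

*Proof.* For each point $z'$, the set $\{z:z'\in Q_z\}$ has measure $2\log2<2$. By the Cauchy–Schwarz inequality and Fubini's theorem,

$$\int\Big(\int_{Q_z}h\,d\nu\Big)^2\nu(dz)\le2\|h\|_{L^2(\nu)}^2 .\tag{10}$$

The Fourier transform of $\psi=\psi_{(0,1)}$ satisfies $|\hat\psi(\omega)|^2=16\sin^4(\omega/2)/\omega^2\le\min(\omega^2,16/\omega^2)$. For $v\in L^2(\mathbb R)$, Plancherel's theorem gives Calderón's identity and the bound

$$\int\langle v,\psi_z\rangle^2\,\nu(dz)=\|v\|_2^2\int_0^\infty|\hat\psi(\omega)|^2\frac{d\omega}\omega\le4\|v\|_2^2 .\tag{11}$$

Choose an orthonormal basis $(e_i)$ of $L^2(\nu)$. For $x\in\mathbb R^m$, define $\beta^{(m)}(x)\in[-\frac12,\frac12]^n$ like $\beta_1^n$, but with $W(Q_z)$ replaced by $\sum_{i\le m}x_i\int_{Q_z}e_i\,d\nu$.

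Given $c\in\mathbb R^n$, apply (11) to $v=\sum_tc_t\mathbf 1_{(t-1,t]}$ and (10) to $h=\sum_i(x_i-x_i')e_i$. Since the sine is 1-Lipschitz,

$$\big|c\cdot\big(\beta^{(m)}(x)-\beta^{(m)}(x')\big)\big|\le\sqrt8\,\eta\,|c|\,|x-x'| .$$

Thus $\beta^{(m)}$ is $\sqrt8\,\eta$-Lipschitz.

The standard Gaussian measure satisfies $\operatorname{Ent}F^2\le2\mathbb E|\nabla F|^2$ (Gross, 1975). Taking $F=(\Phi\circ\beta^{(m)})^{1/2}$ proves the lemma for $\beta^{(m)}$. With $x_i=W(e_i)$, dominated convergence gives $\beta^{(m)}\to\beta_1^n$ in $L^1$, and the inequality passes to the limit. □

*Proof of Theorem 4.* **(i)** We split the entropy of a mixture into two levels, as in Bauerschmidt and Bodineau (2019) and Chen et al. (2021).

For $b\in[-\frac12,\frac12]^n$, let $P_b$ be the law of independent signs with means $b$. For positive $f$, put $\Phi(b)=E_bf$, and let $P_b^f$ have density $f/\Phi(b)$ with respect to $P_b$. Denote its mean vector by $b^f$. Differentiation gives

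$$\partial_t\Phi(b)=\Phi(b)\,\frac{b_t^f-b_t}{1-b_t^2}.$$

Hoeffding's lemma and the variational formula for relative entropy give $c\cdot(b^f-b)\le\operatorname{KL}(P_b^f\|P_b)+|c|^2/2$ for every $c\in\mathbb R^n$. Choosing $c=b^f-b$, we obtain

$$|b^f-b|^2\le2\operatorname{KL}(P_b^f\|P_b)=\frac{2\operatorname{Ent}_{P_b}f}{\Phi(b)}.$$

It follows that $|\nabla\Phi|^2/\Phi\le\frac{32}9\operatorname{Ent}_{P_b}f$. By Lemma 5,

$$\operatorname{Ent}f=\mathbb E\operatorname{Ent}(f\mid W)+\operatorname{Ent}\Phi(\beta_1^n)\le(1+16\eta^2)\,\mathbb E\operatorname{Ent}(f\mid W).$$

Given $W$, the signs are independent, so the last entropy tensorizes over any partition with constant one. Removing $W$ from the conditioning can only increase each expected conditional entropy. Since $16\eta^2\le\epsilon$, this proves (i).

**(ii)** Let $\mathcal C=\{(s,a):|s|\le2a\}$, and let $W_{\mathcal C}$ and $W'$ be the restrictions of $W$ to this cone and to its complement. Every box $Q_z$ that crosses the line $s=0$ lies in $\mathcal C$. Apart from $W_{\mathcal C}$, the past $(X_t)_{t\le0}$ therefore uses only noise to the left of the cone, and the future only noise to its right. So the two are independent given $W_{\mathcal C}$. By data processing and the independence of $W_{\mathcal C}$ and $W'$,

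$$I_n\le I(X_1^n;W_{\mathcal C})\le I(X_1^n;W_{\mathcal C}\mid W').$$

Define $\beta_t'$ like $\beta_t$, integrating only over those $z$ for which $Q_z$ misses $\mathcal C$. Then $\beta'$ is a function of $W'$, and $|\beta_t'|\le\frac12$. Among laws depending on $W'$, the conditional law of $X_1^n$ minimizes the expected relative entropy of $P_\beta$ with respect to it. Bounding the relative entropy of each sign by its chi-square divergence gives

$$I_n\le\mathbb E\operatorname{KL}(P_\beta\|P_{\beta'})\le\frac43\sum_{t=1}^n\mathbb E(\beta_t-\beta_t')^2 .\tag{12}$$

If $Q_z$ meets $\mathcal C$, then $s+2a\le6a$. If also $w_t(z)\ne0$, then $a>(t-1)/6$. For $t\ge2$, (8) gives

$$|\beta_t-\beta_t'|\le2\eta\int_{(t-1)/6}^\infty a^{-3/2}\,da=4\eta\sqrt{\frac6{t-1}} .\tag{13}$$

Also $|\beta_1-\beta_1'|\le8\eta$. Hence $I_n\le\frac43\eta^2\big(64+96(1+\log n)\big)\le\epsilon(1+\log n)$.

**(iii)** For every finite set $A$, we have $\mathbb E\prod_{t\in A}X_t=\mathbb E\prod_{t\in A}\beta_t$. By Lemma 4, this vanishes when $1\le|A|\le3$, which proves three-wise independence.

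For the covariance bound, it suffices to take monomials $U=\prod_{t\in A}X_t$ and $V=\prod_{t\in A'}X_t$, with $k$ large. By the moment–cumulant formula, $\operatorname{Cov}(U,V\circ\tau^k)$ is a finite sum of products of bounded joint cumulants of the $\beta_t$. Each product contains a cumulant involving times from both $A$ and $A'+k$. Such cumulants of order two or three vanish by Lemma 4. One of order $r\ge4$ equals

$$\eta^r\int\operatorname{cum}\big(\xi(z_1),\dots,\xi(z_r)\big)\prod_{i=1}^rw_{t_i}(z_i)\,\nu(dz_i).$$

The integrand vanishes unless the overlap graph of the boxes $Q_{z_i}$ is connected. In that case all $a_i$ are comparable to $a_1$, and $|s_i-s_1|\le Ca_1$, with constants depending only on $r$. For fixed $z_1$, each other $z_i$ thus ranges over a set of bounded measure.

If moreover all $w_{t_i}(z_i)$ are nonzero, then $a_1\ge ck$ for some constant $c>0$, and $s_1$ lies in an interval of length $2a_1+1$. Since $|w_t(z)|\le a^{-1/2}$, the cumulant is bounded by $C\int_{ck}^\infty a^{-r/2-1}da=O(k^{-2})$.

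**(iv)** Write

$$\sum_{t=1}^nX_t=\eta B(n)+\sum_{t=1}^n(X_t-\beta_t).$$

Given $W$, the last sum has independent, bounded, centered terms. By the ergodic theorem, their average variance converges almost surely to $v=1-\mathbb E\beta_0^2$. Lindeberg's theorem, applied conditionally, and Lemma 4 give

$$\mathbb Ee^{iuS_n(X)/\sqrt n}\to e^{-vu^2/2}\,\mathbb Ee^{iu\eta B(1)} .$$

The limit law has variance strictly larger than $v$, while its moment generating function is at most $\exp(8\eta|u|+vu^2/2)$. It is therefore not normal.

**The last assertion.** Choose integers $n_k\to\infty$ so large that

$$\min\big(\sqrt{kn/n_k},\ \sqrt7\,k\big)\le2^{-k}\sqrt{\gamma_n}\qquad\text{for all }n,k\ge1.$$

This is possible because, for fixed $k$, the second entry of the minimum suffices for all but finitely many $n$. Repeat the construction, integrating only over scales $a\in\bigcup_k[n_k/k,kn_k]$, and call the resulting process $\tilde B$. Stationarity, Lemma 5, the proof of (i) and inequality (12) remain valid.

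By (8), $|\tilde B(n_k)-B(n_k)|\le8\sqrt{n_k/k}$. Hence $\tilde B(n_k)/\sqrt{n_k}$ converges in law to $B(1)$, and the proof of (iv) applies along $(n_k)$.

As in (13), the $k$th interval of scales contributes at most $4\eta\sqrt{k/n_k}$ to $|\beta_t-\beta_t'|$, and contributes nothing for $t>7kn_k$. Minkowski's inequality gives

$$\Big(\sum_{t=1}^n(\beta_t-\beta_t')^2\Big)^{1/2}\le4\eta\sum_k\min\big(\sqrt{kn/n_k},\sqrt7\,k\big)\le4\eta\sqrt{\gamma_n}.$$

By (12), $I_n\le\gamma_n$. □

## 5 CONCLUSIONS

For observations satisfying (C), Theorems 2 and 4 determine which growth bounds $I_n=O(\gamma_n)$, with $\gamma_n\ge1$ nondecreasing, guarantee asymptotic normality of the conditional means. Normality along all sample sizes is guaranteed exactly when $\gamma_n$ is bounded. Convergence of the normalized sums to a non-normal law is excluded exactly when $\liminf\gamma_n/\log n=0$. The same statements hold for the unconditional sums, and they do not change if (C) is strengthened to tensorization with any constant larger than one.

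Two questions remain open. Lemma 3 uses concentration for blocks of arbitrary length, and we do not know whether tensorization over single sites suffices in Theorem 2. We also do not know the corresponding information threshold for Conditional Random Fields on higher-dimensional lattices, where adjacent regions already share information in proportion to their common boundary.
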